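\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\N}{\mathcal{N}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}

\begin{document}

\title{Maximal superadditivity of the public-private trade-off\\ for degradable channels with additive Holevo information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wilde and Hsieh described the trade-off among public communication, private communication, and secret key over a quantum channel by a regularized region. They removed the regularization for Hadamard channels, which are degradable. We show that it cannot be removed for degradable channels in general, even when the Holevo information is additive under tensor powers, so that the classical, private, and quantum capacities are all single-letter. For every $k$ we construct such a channel whose public-private trade-off, evaluated on up to $k$ channel uses, is arbitrarily close to time-sharing. Nevertheless, the channel carries almost its full classical capacity and almost its full private capacity at the same time. The gap approaches a factor of two, the largest possible for these channels. We determine both the finite-letter regions and the three-resource capacity region of our channels up to an arbitrarily small error. The same factor of two holds for the classical-quantum trade-off of Devetak and Shor. The channels are finite-dimensional, depend on $k$ and on the accuracy, and are obtained by a probabilistic argument.
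\end{abstract}

\section{Introduction}

Degradable channels are among the few quantum channels whose ability to carry protected information is well understood. Devetak and Shor introduced them and proved that their quantum capacity is an optimization over a single channel use~\cite{DS}. Smith later showed that the same optimization gives their private capacity~\cite{Smith}.

Less is known when a sender wants to transmit two kinds of information at once. Devetak and Shor found the trade-off between classical and quantum communication, and they reduced it to a single channel use for generalized dephasing channels~\cite{DS}. Br\'adler \textit{et al.}\ extended this reduction to the Hadamard channels, a subclass of the degradable ones~\cite{BHTW}. Wilde and Hsieh then found the trade-off among public communication, private communication, and secret key~\cite{WH}. Its boundary is governed by their private dynamic capacity formula. They simplified this formula for every degradable channel, and they proved it additive for a pair of degradable channels provided that one of the two is a Hadamard channel.

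It is natural to ask how much of the Hadamard assumption is needed. One obstacle to removing it is familiar. The formula contains the Holevo information as a special case, the Holevo information is not additive~\cite{Hastings}, and Cubitt \textit{et al.}\ observed that degradability does not help with that additivity problem~\cite{CRS}. One might hope that this is the only obstacle, so that the trade-off is single-letter, at least approximately, for every degradable channel with additive Holevo information.

The closest earlier work is that of Zhu \textit{et al.}~\cite{ZZHS}, which builds on Ref.~\cite{ZZS}. They exhibited a channel with single-letter classical and quantum capacities whose classical-quantum region strictly contains the one-letter region. Their channels switch between an additive branch and a branch that is already superadditive, and their result does not require the channel to be degradable. Large or persistent violations of additivity are known for the individual capacities~\cite{SS,CEMOPS,ES,Wang}, and Xiao has recently shown that the quantum capacity is uncomputable~\cite{Xiao}. Those results concern the coherent, private, or Holevo information, all of which are additive for the channels in question here.

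In this article we show that the hope above fails by the largest possible margin. Fix $p>0$, $c>p+1$, and an integer $k$. We construct a degradable channel with additive Holevo information whose classical and private capacities are arbitrarily close to $c$ and $p$. Up to an arbitrarily small error, an optimization over $k$ or fewer uses predicts that a sender who transmits $p$ private bits per use can send no public bits with them. In fact she can send $c-p-1$ public bits, and no channel with these capacities allows more than $c-p$. It follows that the private dynamic capacity formula has unbounded additivity violations on this class whenever both of its weights are positive. It also follows that the worst ratio between the regularized and the $k$-letter formula on this class is exactly two.

The mechanism is as follows. When our channel is active, Bob receives a random hash of the input, and both he and Eve receive a $d$-dimensional quantum fingerprint of it. In one use, Alice can keep the hash secret only by randomizing so much that Eve's fingerprint has nearly $\log d$ bits of entropy. This entropy is lost from the total communication rate. Over many uses, Alice can repeat one long random string. The hashes still look independent, but the fingerprints now lie in a symmetric subspace and have only $O(\log\log d)$ bits of entropy each.

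Several ingredients come from earlier work. Fingerprints were introduced in Ref.~\cite{BCWW}, and their ability to hide information was studied in Ref.~\cite{GI}. Repetition codes are the oldest source of superadditivity for the coherent and private information~\cite{DSS,SRS}. Symmetry between receiver and environment is a standard way to obtain degradability~\cite{SSW,CRS}. Announcing the channel's randomness and bounding the output entropy through a purity is the method used for the rocket channel~\cite{SS}, and Xiao also uses a random measurement to turn families of signal states into a channel~\cite{Xiao}. Making a channel useful only rarely, in order to defeat a fixed number of uses, is an idea from Ref.~\cite{CEMOPS}.

Section~\ref{sec:def} fixes notation, and Section~\ref{sec:thm} states the main theorem. Section~\ref{sec:channel} defines the channel and proves that its Holevo information is additive. Sections~\ref{sec:direct} and~\ref{sec:converse} contain the achievability and converse arguments. Section~\ref{sec:formula} derives the consequences for the capacity formula and for the classical-quantum trade-off, and we end with some open questions.

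\section{Definitions and notation}\label{sec:def}

All systems are finite-dimensional, and logarithms are base two. A channel $\N$ has an isometric extension with outputs $B$ for Bob and $E$ for Eve. It is degradable if some channel maps Bob's output to Eve's output for every input. The coherent information of an input $\rho$ is $I_c(\rho)=H(B)-H(E)$, and it is at most $H(\rho)$. For a degradable channel, $I_c$ is concave~\cite{YHD} and vanishes on pure states, so it is nonnegative. Its maximum then equals both the quantum capacity and the private capacity $P(\N)$~\cite{DS,Smith}.

We write $\chi(\N)$ for the Holevo information and $C(\N)=\lim_n\chi(\N^{\otimes n})/n$ for the classical capacity. We say that $\N$ has \emph{additive Holevo information} if $\chi(\N^{\otimes n})=n\chi(\N)$ for all $n$.

An \emph{$n$-letter ensemble} consists of classical variables $X,Y$ and input states $\rho_{x,y}$ for $\N^{\otimes n}$. The states may be mixed and entangled across the uses. The \emph{triple} of the ensemble is $(I_1,I_2,I_3)$, where
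\begin{align*}
nI_1&=I(XY;B^n),\\
nI_2&=I(Y;B^n|X)-I(Y;E^n|X),\\
nI_3&=I(XY;B^n)-I(Y;E^n|X).
\end{align*}
Let $R$, $P$, and $S$ be the net rates of public communication, private communication, and secret key. The \emph{$n$-letter region} $\mathcal{C}_n(\N)$ is the union, over $n$-letter ensembles, of the sets
\[
R+P\le I_1,\qquad P+S\le I_2,\qquad R+P+S\le I_3.
\]
Theorem~1 of Ref.~\cite{WH} states that the private dynamic capacity region $\mathcal{C}_{\rm RPS}(\N)$ is the closure of $\bigcup_n\mathcal{C}_n(\N)$. For $\lambda,\mu\ge0$, the private dynamic capacity formula and its regularization are given by
\[
\frac1nP_{\lambda,\mu}(\N^{\otimes n})=\sup\,(I_1+\lambda I_2+\mu I_3),\qquad
P^{\rm reg}_{\lambda,\mu}(\N)=\lim_{n\to\infty}\frac1nP_{\lambda,\mu}(\N^{\otimes n}),
\]
where the supremum is over $n$-letter ensembles.

A tensor power of an ensemble has the same triple as the ensemble itself. If we choose at random between two $n$-letter ensembles and record the choice in $X$, then each entry of the new triple is at least the corresponding average. We call this operation time-sharing.

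Besides strong subadditivity and Fano's inequality, we use Lindblad's inequality~\cite{Lindblad}. It states that a projective measurement $\{\Pi_j\}$ with outcome probabilities $\alpha_j$ satisfies
\begin{equation}\label{eq:lindblad}
\sum_j\alpha_jH(\Pi_j\rho\Pi_j/\alpha_j)\le H(\rho).
\end{equation}
Terms of probability zero are omitted throughout.

\section{The superadditivity theorem}\label{sec:thm}

Fix numbers $c>p>0$. For $\kappa\ge0$ and real $\epsilon$, let $\K_\kappa(\epsilon)$ be the closed set of all $(R,P,S)$ such that, for some $t\in[0,1]$,
\begin{align*}
R+P&\le c+\epsilon,\\
P+S&\le tp+\epsilon,\\
R+P+S&\le c-t\kappa+\epsilon.
\end{align*}
The parameter $\kappa$ is the loss in total rate when the net private rate is maximal.

Two values of $\kappa$ serve as benchmarks. The set $\K_0(0)$ contains the capacity region of every channel with classical capacity $c$ and private capacity $p$. The set $\K_{c-p}(0)$ has the form of the erasure channel's region in Ref.~\cite{WH}. Its part with $S=0$ and $R,P\ge0$ is the time-sharing triangle $R/c+P/p\le1$.

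\begin{theorem}[Superadditivity for Degradable Channels]\label{thm:main}
Let $p>0$, $c>p+1$, and $\epsilon>0$, and let $k$ be a positive integer. There is a finite-dimensional degradable channel $\N$ with the following properties.
\begin{enumerate}
\item It has additive Holevo information, with $c-\epsilon\le C(\N)\le c$ and $p-\epsilon\le P(\N)\le p$.
\item For every $n\le k$, its $n$-letter region satisfies
\[
\K_{c-p}(-\epsilon)\subseteq\mathcal{C}_n(\N)\subseteq\K_{c-p}(\epsilon).
\]
\item Its private dynamic capacity region satisfies
\[
\K_{1}(-\epsilon)\subseteq\mathcal{C}_{\rm RPS}(\N)\subseteq\K_{1}(\epsilon).
\]
\end{enumerate}
\end{theorem}

Thus regularization lowers the loss $\kappa$ from $c-p$, which is as large as we like, to one bit. After defining the channel, we prove the inclusions in two parts:
\begin{enumerate}
\item The inner bounds come from three ensembles of product basis states, one of which is a repetition code.
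\item The outer bounds come from two lower bounds on Eve's entropy in terms of the coherent information. Both hold for arbitrary entangled inputs. The first applies to any number of uses, and the second is effective for a bounded number.
\end{enumerate}

\section{A degradable channel with additive Holevo information}\label{sec:channel}

The construction has one large integer parameter $L$. Set
\[
\ell=c-p-1,\qquad d=2^L,\qquad \delta=\ell/L,\qquad q=\lfloor p/\delta\rfloor,\qquad s=\lfloor d/L^3\rfloor,\qquad N=2^s.
\]
Then $p-\delta\le\delta q\le p$ and $c-\delta\le1+\delta(q+L)\le c$. We always assume that $L$ is sufficiently large. Constants in $O(\cdot)$ and $\Theta(\cdot)$ depend only on $c$ and $p$. In particular, $q=\Theta(L)$.

\subsection{The fingerprint states}

The input has an orthonormal basis $\ket z$ indexed by the letters $z=(g,\theta)$ of the alphabet $\Z=\mathbb{Z}_d\times\{1,\dots,N\}$. Let $D$ be the diagonal unitary on $\mathbb{C}^d$ whose entries are the $d$ distinct $d$th roots of unity.

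\begin{lemma}\label{lem:frame}
There are unit vectors $e_{g,\theta}=D^ge_{0,\theta}$ in $\mathbb{C}^d$ such that $\{e_{g,\theta}\}_g$ is an orthonormal basis for each $\theta$ and the following statements hold.
\begin{enumerate}
\item[(i)] For every distribution supported on at most $s$ letters, some measurement identifies $z$ from $\ket{e_z}$ with average error at most $2/L$.
\item[(ii)] For every projector $\Pi$ of rank at most $s/L$, fewer than $s$ letters satisfy $\|\Pi e_z\|^2>4/L$.
\end{enumerate}
\end{lemma}

The appendix shows that random sign vectors $e_{0,\theta}$ have these properties with positive probability. We fix one such family.

\subsection{Definition of the channel}

The channel announces a classical record $w=(m,h,v)$ to both receivers. Let $\pi$ be the distribution under which its three parts are independent and distributed as follows:
\begin{enumerate}
\item The mode $m$ is $1$ (\emph{active}) with probability $\delta$ and $0$ (\emph{idle}) otherwise.
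\item The hash $h$ is a uniformly random function from $\{1,\dots,N\}$ to $\{0,1\}^q$.
\item The string $v$ is uniform on $\{0,\dots,7\}^{\Z}$.
\end{enumerate}
In Sections~\ref{sec:channel}--\ref{sec:converse}, $\E$ denotes expectation under $\pi$ or its powers. The actual distribution of $v$ at the output depends on the input.

Put $\omega_z=\sqrt2\,\mathrm{i}^{v_z}$ if $v_z<4$, and $\omega_z=0$ otherwise. These variables are independent, with $\E\omega_z=\E\omega_z^2=0$, $\E|\omega_z|^2=1$, and $\E|\omega_z|^4=2$. Hence
\begin{equation}\label{eq:moments}
\E[\omega_{z_1}\bar\omega_{z_2}\omega_{z_3}\bar\omega_{z_4}]
=\mathbf{1}[z_1=z_2,\ z_3=z_4]+\mathbf{1}[z_1=z_4,\ z_3=z_2].
\end{equation}
Let $G$ have dimension $2^q$, and let $F$ and $F'$ have dimension $d$. Define
\[
K_w=\begin{cases}
\sum_{z=(g,\theta)}\omega_z\,\ket{h(\theta)}^G\ket{e_z}^F\ket{e_z}^{F'}\bra z&\text{if }m=1,\\[3pt]
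\sum_z\omega_z\,\ket0^G\ket0^F\ket0^{F'}\bra z&\text{if }m=0.
\end{cases}
\]
We have $\E[K_w^\dagger K_w\,|\,m,h]=I$, so that
\[
U=\sum_w\sqrt{\pi(w)}\,\ket w^W\ket w^{W'}\otimes K_w
\]
is an isometry. Our channel $\N$ gives $B=WGF$ to Bob and $E=W'F'$ to Eve.

Exchanging $F$ and $F'$ leaves every $K_w$ unchanged. Bob therefore reproduces Eve's output by discarding $G$, and $\N$ is degradable. From now on we write $W$ for either copy of the classical record. Then
\[
I_c(\rho)=H(G|FW).
\]

For any input to $n$ uses, the modes and hashes have the distribution prescribed by $\pi^n$, and so $H(W^n)\le nH(\pi)$. Now let $J$ be any collection of the registers $G_i,F_i,F_i'$. The state of $W^nJ$ has the form $\sum_w\pi^n(w)\proj w\otimes\sigma_w$, where $\E[\Tr\sigma_w\,|\,m^n,h^n]=1$. Set
\[
H_0=H(\pi)-1.
\]
Because $\pi^n(w)$ does not depend on $v^n$, we obtain
\begin{equation}\label{eq:purity}
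H(W^nJ)-nH_0=n-\E\Tr\sigma_w\log\sigma_w\ \ge\ n-\E\log\E\big[\Tr\sigma_w^2\,\big|\,m^n\big].
\end{equation}
The inequality is Jensen's inequality, applied for each value of $m^n$.

\subsection{Additivity of the Holevo information}

\begin{lemma}\label{lem:moment}
Let $K=\sum_z\omega_z\ket{a_z}\ket{b_z}\bra z$, where $a_z$ and $b_z$ are fixed vectors of norm at most one. Let $\sigma$ be the partial trace of $K\rho K^\dagger$ over the first factor. Then every state $\rho$ satisfies
\begin{equation}\label{eq:second}
\E\Tr\sigma^2\le\sum_{z,z'}\rho_{zz}\rho_{z'z'}|\langle b_z|b_{z'}\rangle|^2+\sum_{z,z'}|\rho_{zz'}|^2|\langle a_z|a_{z'}\rangle|^2.
\end{equation}
If $K$ is a tensor product of $n$ independent operators of this form, then $\E\Tr\sigma^2\le2^n$ for every joint input state.
\end{lemma}

\begin{proof}
Let $V$ exchange the second output factors of two copies of $K$. Then $\E\Tr\sigma^2=\Tr[(\rho\otimes\rho)\Lambda]$, where $\Lambda=\E[(K\otimes K)^\dagger V(K\otimes K)]$. By (\ref{eq:moments}),
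\begin{align*}
\Lambda={}&\sum_{z,z'}\|a_z\|^2\|a_{z'}\|^2|\langle b_z|b_{z'}\rangle|^2\,\ket{zz'}\bra{zz'}\\
&+\sum_{z,z'}\|b_z\|^2\|b_{z'}\|^2|\langle a_z|a_{z'}\rangle|^2\,\ket{z'z}\bra{zz'}.
\end{align*}
This gives (\ref{eq:second}). The first sum is a diagonal contraction, and the second is a permutation times a diagonal contraction. Thus $\|\Lambda\|\le2$. For $n$ independent operators, $\Lambda$ is replaced by a tensor product of $n$ such operators, whose norm is at most $2^n$.
\end{proof}

\begin{lemma}\label{lem:holevo}
The channel $\N$ has the following properties.
\begin{enumerate}
\item[(i)] Every input to $n$ uses has $H(B^n)\ge nH_0$. Basis inputs have $H(B^n)=H(E^n)=nH_0$.
\item[(ii)] Replacing a single-use input by its diagonal part does not decrease $H(B)$ or $I_c$.
\item[(iii)] The Holevo information is additive, $C(\N)\le c$, and $P(\N)\le\delta q\le p$. Moreover, every input has $H(B^n)\le n(H_0+c)$.
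\end{enumerate}
\end{lemma}

\begin{proof}
For fixed modes and hashes, Lemma~\ref{lem:moment} gives $\E\Tr\sigma_w^2\le2^n$. The lower bound in (i) then follows from (\ref{eq:purity}). For a basis input, each block $\sigma_w$ of either receiver is zero or is $2^n$ times a pure state, and so equality holds.

Consider a diagonal input unitary with entries in $\{\pm1,\pm\mathrm{i}\}$. Its only effect on the output is to permute the values of $v$. It therefore preserves $H(B)$ and $I_c$. Averaging over these unitaries replaces the input by its diagonal part, and (ii) follows from concavity.

Let $H_{\max}$ be the maximum of $H(B)$ over single-use inputs. Subadditivity and (i) give $\chi(\N^{\otimes n})\le n(H_{\max}-H_0)$. By (ii), some mixture of basis states attains $H_{\max}$, and each of these states has output entropy $H_0$. Hence $\chi(\N)=H_{\max}-H_0$, and the Holevo information is additive.

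Finally, $G$ and $F$ are in a fixed pure state in the idle mode. Thus $H_{\max}\le H(\pi)+\delta(q+L)\le H_0+c$ and $H(G|FW)\le\delta q$.
\end{proof}

\section{Achievable rate region}\label{sec:direct}

Let
\[
n_*=\left\lfloor\frac{s}{2(q+L+1)}\right\rfloor=\Theta(d/L^4).
\]
For $1\le n\le n_*$, we define the \emph{repetition ensemble}. The variables $X=(g_1,\dots,g_n)$ and $Y=\theta$ are independent and uniform, and the input is
\[
\ket{g_1,\theta}\otimes\cdots\otimes\ket{g_n,\theta}.
\]
By Lemma~\ref{lem:holevo}(i), $H(B^n|XY)=H(E^n|XY)=nH_0$.

We first bound Bob's information. Fix $X$ and the modes, and suppose that $j$ uses are active. Apart from fixed pure states, Bob's block is
\[
\sigma_w=\frac1N\sum_\theta\Big(\prod_{i=1}^n|\omega^{(i)}_{g_i,\theta}|^2\Big)\bigotimes_{i\text{ active}}\proj{h_i(\theta)}\otimes\proj{e_{g_i,\theta}},
\]
where $\omega^{(i)}$ belongs to the $i$th use. Expand $\Tr\sigma_w^2$ as an average over pairs $\theta,\theta'$. A pair with $\theta=\theta'$ contributes $2^n$ in expectation. For $\theta\ne\theta'$, the product of the weights has mean one, and all $j$ hashes agree with probability $2^{-qj}$. The expected purity is therefore at most
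\[
2^n/N+2^{-qj}.
\]

If $X$ is not fixed, we also average over two independent values of $X$. Pairs with $\theta=\theta'$ still contribute at most $2^n$. For the other pairs, each active use supplies the further factor
\[
\frac1{d^2}\sum_{g,g'}|\langle e_{g,\theta}|e_{g',\theta'}\rangle|^2=\frac1d.
\]
The expected purity is then at most $2^n/N+2^{-(q+L)j}$.

The condition $n\le n_*$ ensures that $2^n/N\le2^{-s/2}\,2^{-(q+L)j}$. Put $\zeta=\log(1+2^{-s/2})$. Since $\E j=\delta n$, inequality (\ref{eq:purity}) yields
\begin{align}
I(Y;B^n|X)&\ge n(1+\delta q)-\zeta,\label{eq:bob1}\\
I(XY;B^n)&\ge n\big(1+\delta(q+L)\big)-\zeta.\label{eq:bob2}
\end{align}

We next bound Eve's information. Given $X$ and $W^n$, her active registers are in a mixture of the states $\bigotimes_iD^{g_i}\ket{e_{0,\theta}}$. Up to a unitary that does not depend on $\theta$, these states lie in the symmetric subspace of $(\mathbb{C}^d)^{\otimes j}$. Therefore
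\begin{align}
I(Y;E^n|X)&=H(W^n|X)-nH_0+H(F'^n|W^nX)\nonumber\\
&\le n+\E\log\binom{d+j-1}{j}\nonumber\\
&\le n+\E\big[j\log\big(\mathrm{e}(1+d/j)\big)\big]\nonumber\\
&\le n+\delta n\log\big(\mathrm{e}(1+d/(\delta n))\big).\label{eq:eve}
\end{align}
The first inequality uses $H(W^n|X)\le nH(\pi)$ and the dimension of the symmetric subspace. The second is the estimate $\binom Mj\le(\mathrm{e}M/j)^j$. The third uses the concavity of $j\log(\mathrm{e}(1+d/j))$, which we take to be zero at $j=0$.

For $n=n_*$ we have $d/(\delta n)=\Theta(L^5)$, so the last term of (\ref{eq:eve}) is $n\cdot O(\log L/L)$. Combining (\ref{eq:bob1})--(\ref{eq:eve}), we find that the repetition ensemble with $n=n_*$ satisfies, entry by entry,
\begin{equation}\label{eq:rep}
(I_1,I_2,I_3)\ge(c,\ p,\ c-1)-O(\log L/L).
\end{equation}

We also need two one-letter ensembles. Let $Z$ be a uniformly random letter. Inequality (\ref{eq:bob2}) with $n=1$ gives $I(Z;B)\ge c-O(1/L)$. On the other hand, $I(Z;E)=H(E)-H_0\le1+\delta L=c-p$. Take first $X=Z$ with $Y$ constant, and then $Y=Z$ with $X$ constant. The resulting triples are at least
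\begin{equation}\label{eq:oneletter}
(c,0,c)-O(1/L)\qquad\text{and}\qquad(c,p,p)-O(1/L).
\end{equation}

For large $L$, these two ensembles give the lower bounds on $C(\N)$ and $P(\N)$ in Theorem~\ref{thm:main}. Time-sharing between them gives $\K_{c-p}(-\epsilon)\subseteq\mathcal{C}_n(\N)$ for every $n$. Time-sharing between the repetition ensemble and the $n_*$th tensor power of the first one gives $\K_1(-\epsilon)\subseteq\mathcal{C}_{n_*}(\N)\subseteq\mathcal{C}_{\rm RPS}(\N)$.

\section{Converse proof}\label{sec:converse}

\subsection{A single channel use}

For a single-use input $\rho$, define $t(\rho)\in[0,1]$ by
\[
I_c(\rho)=\delta q\,t(\rho).
\]
The next lemma shows that both parts of Eve's entropy grow at least linearly with $t(\rho)$, up to a small error.

\begin{lemma}\label{lem:single}
There is a number $\eta=O(\log L/L)$ such that every single-use input $\rho$ satisfies
\begin{align}
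H(W)-H_0&\ge t(\rho)-\eta,\label{eq:record}\\
H(F'|W)&\ge\ell\,\big(t(\rho)-\eta\big).\label{eq:finger}
\end{align}
\end{lemma}

\begin{proof}
The channel conditioned on $m=1$ is degradable, and its coherent information is $q\,t(\rho)$.

We begin with (\ref{eq:record}). Split the spectral decomposition of $\rho$ as $\rho=(1-\nu)\rho'+\nu\rho''$, where $(1-\nu)\rho'$ contains the eigenvalues larger than $1/L$. Then $\rho'$ has rank at most $L$, and $\Tr\rho''^2\le1/(\nu L)$. Mixing two states adds at most one bit to Bob's average entropy and does not lower Eve's. Therefore
\begin{equation}\label{eq:nu}
q\,t(\rho)\le1+(1-\nu)\,q\,t(\rho')+\nu\,q\,t(\rho'')\le1+\log L+\nu q.
\end{equation}

Let $\phi_w=\Tr K_w\rho K_w^\dagger$ and $\Delta_m(\rho)=1-\E[\phi_w\log\phi_w\,|\,m]$. By (\ref{eq:purity}),
\[
H(W)-H_0=(1-\delta)\Delta_0(\rho)+\delta\Delta_1(\rho).
\]
Each $\Delta_m$ is concave. Jensen's inequality and (\ref{eq:second}), with all output registers traced out, give
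\[
0\le1-\log(1+\Tr\rho^2)\le\Delta_m(\rho)\le1.
\]
It follows that
\[
H(W)-H_0\ge\nu\Big(1-\log\Big(1+\frac1{\nu L}\Big)\Big)\ge\nu-\frac2L.
\]
Together with (\ref{eq:nu}), this proves (\ref{eq:record}).

We now prove (\ref{eq:finger}). For the rest of the proof, all entropies and expectations are conditioned on $m=1$. Since $\delta L=\ell$, it suffices to show that $H(F'|W)\ge L\,t(\rho)-O(\log L)$.

Let $r_z=\rho_{zz}$ and $\bar\rho=\sum_zr_z\proj{e_z}$. Let $\Pi$ project onto the eigenvectors of $\bar\rho$ with eigenvalue larger than $L/s$. Its rank is at most $s/L$. Define
\[
\mathcal{T}=\{z:\|\Pi e_z\|^2>4/L\},\qquad\tau=\sum_{z\notin\mathcal{T}}r_z.
\]
Lemma~\ref{lem:frame}(ii) gives $|\mathcal{T}|<s$. We bound $t(\rho)$ from above, and $H(F'|W)$ from below, in terms of $\tau$.

For the upper bound, Lemma~\ref{lem:holevo}(ii) allows us to replace $\rho$ by its diagonal part. The input is then a random letter $Z$ with distribution $r$, independent of $h$. The register $G$ holds the classical value $h(\theta)$, and $F$ holds $\ket{e_Z}$. Let the bit $T$ indicate whether $Z\in\mathcal{T}$. For this diagonal input,
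\begin{align*}
q\,t(\rho)&\le H(G|Fh)\\
&\le1+H(G|FhT)\\
&\le1+\tau q+(1+2q/L).
\end{align*}
The first inequality drops $v$ from the conditioning, and the second holds because $T$ is a classical bit. For the third, we use the trivial bound $q$ when $Z\notin\mathcal{T}$. When $Z\in\mathcal{T}$, Lemma~\ref{lem:frame}(i) lets us guess $Z$, and hence $G$, from $F$ and $h$ with error at most $2/L$, and Fano's inequality applies. We conclude that
\begin{equation}\label{eq:tau}
t(\rho)\le\tau+O(1/L).
\end{equation}

For the lower bound, we return to the original input $\rho$. Put $\Pi^\perp=I-\Pi$, and perform the measurement $\{\Pi,\Pi^\perp\}$ first on $F$ and then on $F'$. Neither step increases the average of $H(F'|W)$, by concavity for the first step and by (\ref{eq:lindblad}) for the second. Every outcome contributes a nonnegative amount because $W$ is classical. We may therefore keep only the outcome $(\Pi^\perp,\Pi^\perp)$.

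For this outcome, the unnormalized block $\sigma_w$ on $F'$ has the form in Lemma~\ref{lem:moment}, with
\[
\ket{a_z}=\ket{h(\theta)}\otimes\Pi^\perp\ket{e_z},\qquad\ket{b_z}=\Pi^\perp\ket{e_z}.
\]
The outcome has probability
\[
\alpha=\E\Tr\sigma_w=\sum_zr_z\|\Pi^\perp e_z\|^4\ge\tau(1-4/L)^2\ge\tau-8/L.
\]
We have $|\rho_{zz'}|^2\le r_zr_{z'}$ and $|\langle a_z|a_{z'}\rangle|\le|\langle b_z|b_{z'}\rangle|$. Thus (\ref{eq:second}) gives
\[
\E\Tr\sigma_w^2\le2\sum_{z,z'}r_zr_{z'}|\bra{e_z}\Pi^\perp\ket{e_{z'}}|^2=2\Tr\big[(\Pi^\perp\bar\rho\,\Pi^\perp)^2\big]\le\frac{2L}{s}.
\]
Write $\hat\sigma_w=\sigma_w/\alpha$ and $\hat\phi_w=\Tr\hat\sigma_w$. Then
\begin{align*}
H(F'|W)&\ge\alpha\big(\E[\hat\phi_w\log\hat\phi_w]-\E\Tr\hat\sigma_w\log\hat\sigma_w\big)\\
&\ge-\alpha\log\E\Tr\hat\sigma_w^2\\
&\ge\alpha\log\frac{\alpha^2s}{2L}\\
&\ge\tau L-O(\log L).
\end{align*}
The first line is the contribution of the outcome that we kept. The second applies Jensen's inequality to both terms, using $\E\hat\phi_w=1$. The third inserts the purity bound. The last uses $\log(s/(2L))=L-O(\log L)$, $\alpha\log\alpha\ge-1$, and the bound on $\alpha$. The final bound is trivial if $\alpha=0$, because then $\tau\le8/L$. Combining it with (\ref{eq:tau}) proves (\ref{eq:finger}).
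\end{proof}

\subsection{Many channel uses}

\begin{lemma}\label{lem:many}
For every $n$ and every input $\rho$ to $\N^{\otimes n}$, there is a number $\bar t\in[0,1]$ such that
\begin{align}
H(B^n)-H(E^n)&\le np\,\bar t,\label{eq:m1}\\
H(E^n)-nH_0&\ge n(\bar t-\eta),\label{eq:m2}\\
H(E^n)-nH_0&\ge n(c-p)(\bar t-\eta)-n^2\delta\ell.\label{eq:m3}
\end{align}
\end{lemma}

\begin{proof}
Let $W_{-i}$ denote the records of all uses except the $i$th. The uses act on different tensor factors. Conditioned on a value of $W_{-i}$, the output of use $i$ is therefore the output of the channel on some single-use input. Let $t_i$ be the average of $t(\cdot)$ over these conditional inputs, and let $\bar t=\frac1n\sum_it_i$.

The chain rule and strong subadditivity give
\[
H(B^n)-H(E^n)=H(G^n|F^nW^n)\le\sum_iH(G_i|F_iW_iW_{-i})=\delta q\sum_it_i,
\]
which proves (\ref{eq:m1}).

Next, write $H(E^n)=H(W^n)+H(F'^n|W^n)$. Applying (\ref{eq:record}) to each conditional input gives
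\begin{equation}\label{eq:Wn}
H(W^n)-nH_0\ge\sum_i\big[H(W_i|W_{-i})-H_0\big]\ge n(\bar t-\eta).
\end{equation}
This proves (\ref{eq:m2}), because $H(F'^n|W^n)\ge0$.

For (\ref{eq:m3}), fix a value of $W^n$ with $j$ active uses. If $j\le1$, then all but at most one of the registers $F_i'$ are pure, and the entropy of $F'^n$ equals the sum of their entropies. If $j\ge2$, then this sum is at most $jL\le j(j-1)L$. The number $j$ has a binomial distribution for every input, so $j(j-1)$ has mean at most $n^2\delta^2$. Hence
\[
H(F'^n|W^n)\ge\sum_iH(F_i'|W_iW_{-i})-n^2\delta^2L\ge n\ell(\bar t-\eta)-n^2\delta\ell,
\]
where the second inequality applies (\ref{eq:finger}) to each conditional input. Adding (\ref{eq:Wn}) and using $1+\ell=c-p$ proves (\ref{eq:m3}).
\end{proof}

We can now complete the proof of Theorem~\ref{thm:main}. Take any $n$-letter ensemble. The coherent information of each $\rho_{x,y}$ is nonnegative, so $H(B^n|XY)\ge H(E^n|XY)$. It follows that
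\begin{align}
nI_2&\le H(B^n|X)-H(E^n|X),\label{eq:c2}\\
nI_3=I(X;B^n)+nI_2&\le H(B^n)-H(E^n|X).\label{eq:c3}
\end{align}
Apply Lemma~\ref{lem:many} to the average input for each value of $X$, and let $t$ be the mean of the resulting numbers $\bar t$. By Lemma~\ref{lem:holevo}, $I_1\le c$ and $H(B^n)\le n(H_0+c)$. We obtain, for every $n$,
\begin{equation}\label{eq:alln}
I_1\le c,\qquad I_2\le tp,\qquad I_3\le c-t+\eta.
\end{equation}
For $n\le k$ we obtain in addition
\begin{equation}\label{eq:smalln}
I_3\le c-t(c-p)+(c-p)\eta+k\delta\ell.
\end{equation}
The error terms are $O((k+\log L)/L)$. For large $L$, these inequalities give both outer bounds in the theorem. Lemma~\ref{lem:holevo} and Section~\ref{sec:direct} supply the remaining assertions.\hfill$\square$

\section{Consequences for the private dynamic capacity formula}\label{sec:formula}

Let $\mathcal{D}$ be the class of degradable channels with additive Holevo information and nonzero classical capacity.

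\begin{corollary}\label{cor:formula}
Fix a positive integer $k$, and write $P^{[k]}_{\lambda,\mu}(\N)=\max_{n\le k}P_{\lambda,\mu}(\N^{\otimes n})/n$.
\begin{enumerate}
\item[(i)] For all $\lambda,\mu>0$, the difference $P^{\rm reg}_{\lambda,\mu}(\N)-P^{[k]}_{\lambda,\mu}(\N)$ is unbounded on $\mathcal{D}$.
\item[(ii)] The supremum of $P^{\rm reg}_{\lambda,\mu}(\N)/P^{[k]}_{\lambda,\mu}(\N)$ over $\N\in\mathcal{D}$ and $\lambda,\mu\ge0$ equals two.
\end{enumerate}
\end{corollary}

\begin{proof}
Given $\lambda,\mu>0$, take $c$ large and $p=\mu c/(\lambda+\mu)$. Then $c>p+1$ and $\lambda p=\mu(c-p)$. As $L\to\infty$, inequalities (\ref{eq:alln}), (\ref{eq:smalln}), and (\ref{eq:rep}) give
\[
P^{[k]}_{\lambda,\mu}(\N)\le(1+\mu)c+o(1),\qquad
P^{\rm reg}_{\lambda,\mu}(\N)\ge(1+\mu)c+\lambda p-\mu-o(1).
\]
Letting $c\to\infty$ proves (i). It also shows that the supremum in (ii) is at least
\[
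1+\frac{\lambda\mu}{(\lambda+\mu)(1+\mu)},
\]
which tends to two if $\lambda=\mu^2$ and $\mu\to\infty$.

For the upper bound, let $\N$ be any channel in $\mathcal{D}$. Every triple has $I_1,I_3\le C(\N)$ and $I_2\le P(\N)$. Hence $P^{\rm reg}_{\lambda,\mu}(\N)\le(1+\mu)C(\N)+\lambda P(\N)$. Both capacities are attained by one-letter ensembles, so each of these two summands is at most $P_{\lambda,\mu}(\N)$.
\end{proof}

For the channels above, let $n$ be the least integer with $P_{\lambda,\mu}(\N^{\otimes n})>nP_{\lambda,\mu}(\N)$. The formula is then strictly superadditive for the degradable pair $\N^{\otimes(n-1)}$ and $\N$, although the Holevo information is additive for this pair. Thus, in the additivity lemma of Ref.~\cite{WH}, the Hadamard assumption cannot be replaced by degradability together with additivity of the Holevo information.

\subsection{The public-private and classical-quantum regions}

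We now set $S=0$ and compare with the trade-off between a classical rate $R$ and a quantum rate $Q$. The $n$-letter region of Devetak and Shor is the union, over ensembles $\{\rho_x\}$ of inputs to $n$ uses, of the sets
\[
0\le nR\le I(X;B^n),\qquad 0\le nQ\le H(B^n|X)-H(E^n|X).
\]
Its regularization is the classical-quantum capacity region~\cite{DS}.

\begin{corollary}\label{cor:square}
For every $k$ and every $0<\gamma<1$, there is a channel $\N\in\mathcal{D}$ with $P(\N)>0$ such that the following statements hold.
\begin{enumerate}
\item[(i)] For $n\le k$, every point $(R,P,0)\in\mathcal{C}_n(\N)$ with $R,P\ge0$ satisfies
\[
\frac{R}{C(\N)}+\frac{P}{P(\N)}\le1+\gamma.
\]
\item[(ii)] The rates $R=(1-\gamma)C(\N)$ and $P=(1-\gamma)P(\N)$ are simultaneously achievable with $S=0$.
\end{enumerate}
Both statements also hold for the classical-quantum regions, with $Q$ in place of the rate $P$.
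\end{corollary}

\begin{proof}
Take $p=1$ and $c>2/\gamma$, and let $L\to\infty$. Inequalities (\ref{eq:alln}) and (\ref{eq:smalln}) give $P\le t$ and $R+P\le c-t(c-1)+o(1)$. Hence $R+cP\le c+o(1)$, which proves (i). By (\ref{eq:rep}), the pair $(R,P)=(c-2,1)-o(1)$ is achievable. Since $c-2>(1-\gamma)c$, this proves (ii).

In the classical-quantum setting, $nQ$ and $n(R+Q)$ are bounded by the right-hand sides of (\ref{eq:c2}) and (\ref{eq:c3}). The same converse therefore applies. For achievability, average the repetition ensemble over $Y$. Its states $\rho_{x,y}$ are pure, so $H(B^n|X)-H(E^n|X)=nI_2$. Also $I(X;B^n)=n(I_3-I_2)$. Because $I_2\le1$, inequality (\ref{eq:rep}) again yields the pair $(c-2,1)-o(1)$.
\end{proof}

Neither statement can be improved beyond the error $\gamma$. For every channel in $\mathcal{D}$, the one-letter region contains the triangle with vertices $(0,0)$, $(C(\N),0)$, and $(0,P(\N))$. The achievable nonnegative rate pairs always lie in the rectangle $[0,C(\N)]\times[0,P(\N)]$.

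\section{Conclusion}

Degradability and additivity of the Holevo information make the two endpoints of the public-private trade-off easy to evaluate. They do not do the same for the curve between them. For any fixed number of uses, there are such channels whose finite-letter region is nearly the time-sharing triangle and whose capacity region is nearly the full rectangle. The ensembles responsible for this use only classical correlations between channel inputs.

Our examples are large. For fixed $c$, $p$, and $\epsilon$, the input dimension is doubly exponential in $k$, and the fingerprints come from a probabilistic argument. A small explicit example would be valuable. We do not know the least constant that can replace the one-bit loss in Theorem~\ref{thm:main}. Finally, our channel depends on $k$. We leave open whether a single channel in $\mathcal{D}$ can need unboundedly many letters, and whether the capacity region is computable on $\mathcal{D}$.

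\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:frame}]
Let $e_{0,\theta}=u_\theta/\sqrt d$, where the vectors $u_\theta\in\{\pm1\}^d$ are independent and uniform. All entries have the same modulus, so the vectors $D^ge_{0,\theta}$ form an orthonormal basis for each $\theta$. Expectations in this proof refer to the random vectors.

We first bound the overlap of one basis with a fixed projector $\Pi$ of rank at most $s$. For each $g$, we have $d\,\|\Pi e_{g,\theta}\|^2=u_\theta^{T}Au_\theta$, where $A$ is the entrywise real part of $D^{-g}\Pi D^g$. This matrix is symmetric, with $0\le A\le I$ and $\Tr A\le s$. Let $\xi$ be an independent standard Gaussian vector in $\mathbb{R}^d$. Then
\begin{align*}
\E\exp(u_\theta^TAu_\theta/4)&=\E\exp\big(\xi^TA^{1/2}u_\theta/\sqrt2\big)\\
&\le\E\exp(\xi^TA\xi/4)\\
&=\det(I-A/2)^{-1/2}\\
&\le2^{s/2}.
\end{align*}
The two equalities are Gaussian integrals. The first inequality uses $\cosh x\le\exp(x^2/2)$, and the second uses $1-x/2\ge2^{-x}$ on $[0,1]$. Summing over $g$ gives
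\begin{equation}\label{eq:mgf}
\E\exp\Big(\frac d4\max_g\|\Pi e_{g,\theta}\|^2\Big)\le d\,2^{s/2}.
\end{equation}

A \emph{configuration} of length $j$ is a sequence of distinct labels $\theta_1,\dots,\theta_j$ together with nonempty sets $\mathcal{G}_1,\dots,\mathcal{G}_j\subseteq\mathbb{Z}_d$ of total size at most $s$. For $1\le i\le j+1$, let $\Pi_i$ project onto the span of the vectors $e_{g,\theta_{i'}}$ with $i'<i$ and $g\in\mathcal{G}_{i'}$. For $i\le j$, set
\[
\beta_i=\max_g\|\Pi_ie_{g,\theta_i}\|^2.
\]
The vector $u_{\theta_i}$ is independent of the earlier ones. Applying (\ref{eq:mgf}) successively and then Markov's inequality gives
\[
\Pr\Big[\sum_{i\le j}\beta_i>j/L\Big]\le\big(d\,2^{s/2}\,\mathrm{e}^{-d/(4L)}\big)^j.
\]
There are at most $(Nd^s)^j$ configurations of length $j$. Because $\log(Nd^{s+1}2^{s/2})=O(d/L^2)$, we have $Nd^{s+1}2^{s/2}\mathrm{e}^{-d/(4L)}<1/2$ for large $L$. A union bound over all lengths now shows that some choice of the vectors satisfies
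\begin{equation}\label{eq:config}
\sum_{i\le j}\beta_i\le j/L\quad\text{for every $j$ and every configuration of length $j$}.
\end{equation}
We fix this choice.

Let $r$ be a distribution supported on at most $s$ letters. List the labels $\theta_i$ in its support in nonincreasing order of their marginal probabilities $r(\theta_i)$. Let $\mathcal{G}_i$ be the set of $g$ for which $(g,\theta_i)$ is in the support. Every initial segment of this list is a configuration. Summation by parts and (\ref{eq:config}) therefore give $\sum_ir(\theta_i)\beta_i\le1/L$.

For $z=(g,\theta_i)$ in the support, define
\[
f_z=(I-\Pi_i)e_z=(\Pi_{i+1}-\Pi_i)e_z.
\]
The vectors $e_z$ with label $\theta_i$ are orthonormal, so the corresponding operators $\proj{f_z}$ sum to at most $\Pi_{i+1}-\Pi_i$. Consequently
\begin{equation}\label{eq:bessel}
\sum_z\proj{f_z}\le I,\qquad\sum_zr_z\|e_z-f_z\|^2\le1/L.
\end{equation}

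To prove (i), complete the operators $\proj{f_z}$ to a measurement. It identifies the letter $z$ with probability
\[
|\langle f_z|e_z\rangle|^2=(1-\|e_z-f_z\|^2)^2\ge1-2\|e_z-f_z\|^2.
\]
By (\ref{eq:bessel}), its average error is at most $2/L$.

To prove (ii), suppose that $\Pi$ has rank at most $s/L$ and that $s$ letters satisfy $\|\Pi e_z\|^2>4/L$. Apply (\ref{eq:bessel}) to the uniform distribution on these letters. Then
\[
\frac{4s}L<\sum_z\|\Pi e_z\|^2\le2\sum_z\|\Pi f_z\|^2+2\sum_z\|e_z-f_z\|^2\le2\Tr\Pi+\frac{2s}L\le\frac{4s}L,
\]
which is a contradiction.
\end{proof}

\end{document}
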